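# A DIRECT PROOF OF REPIN'S ERROR MAJORANTS FOR VARIATIONAL PROBLEMS WITH UNIFORMLY CONVEX FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The purpose of this note is to simplify the proof of Repin's a posteriori error estimates for the problem

$$\inf_{v\in V}\{F(v)+G(\Lambda v)\},$$

where $F$ is convex, $\Lambda$ is bounded and linear, and $G$ is uniformly convex on a ball containing the images of the minimizer and its approximation. Repin's result has two parts. The first is a general duality majorant. The second, for linear $F$ and under a smoothness condition on $G^*$, is a majorant that needs no constraint on the dual variable. We obtain both, with the original constants, from one algebraic identity. For the first part this is the known weak duality argument. For the second part it removes the equilibrated fields, the minimax theorem and the dependence on the first part.

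## 1. INTRODUCTION

Let $u$ minimize the functional

$$J(w):=F(w)+G(\Lambda w)\tag{1.1}$$

over a space $V$, let $v$ approximate $u$, and put $e=v-u$. Suppose that $F$ is convex and that $G$ is uniformly convex, with forcing functional $\Phi_\delta$, on a ball containing $\Lambda u$ and $\Lambda v$. Repin [8, Theorem 2.2] proved that every dual variable $y^*$ gives the bound

$$\Phi_\delta(\Lambda e)\le M_F(v)+M_G(\Lambda v).\tag{1.2}$$

Here $M_F$ and $M_G$ are half the defects in the Young–Fenchel inequalities for $F$ and $G$.

If $F=l^*$ is linear, then $M_F$ is infinite unless $y^*$ is *equilibrated*, that is, $\Lambda^*y^*=l^*$. For this case, assuming that $G^*$ is smooth with modulus $h^*$, he proved [8, Theorem 2.3] that

$$\Phi_\delta(\Lambda e)\le M_G(\Lambda v)+\tfrac12h\big(\|G^{*\prime}(-y^*)-\Lambda v\|\big)+M_R,\tag{1.3}$$

where $h$ is conjugate to $h^*$ and $M_R$ measures the residual $\Lambda^*y^*-l^*$. This is the estimate from which the residual, averaging and equilibration estimators are derived in [8, Section 4].

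The earlier arguments for such bounds are of three kinds.

- (A) *Strong duality and minimax.* In [8], estimate (1.2) is deduced from the duality theorem of convex analysis [4]. It is then applied to an equilibrated field $q^*$, which is compared with $y^*$. Finally, a minimax theorem turns the infimum over $q^*$ into $M_R$.
- (B) *Weak duality.* For (1.2) the duality theorem is unnecessary; see [3, Proposition 3.1] and [2, (1.5)]. This is the simplest proof of (1.2) known to us. It does not shorten the passage from (1.2) to (1.3).
- (C) *Error identities.* These relate the primal and dual errors to computable terms, possibly with a residual acting on the unknown error [7, 10, 11]. For linear problems, direct derivations of majorants are given in [9]. Gazca-Orozco [5] treats non-conforming fields by absorbing cross terms into Bregman distances. He assumes strong duality and a Bregman–Young inequality, on which his constants depend.

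Our proof borrows the outlook of (C), but uses neither the dual problem nor its solution. Argument (B) discards a nonnegative term, $M_G(\Lambda u)$. We keep it and test the supremum defining $M_R$ at the single point $e/2$. One unknown quantity appears, and the retained term cancels it, leaving exactly (1.3).

We are not aware of this derivation in the literature, and it is the simplification we claim. For (1.2) taken alone, our proof is (B) with the dual problem left out, and we claim no gain over (B).

Section 2 contains the complete proofs. Section 3 gives two examples, and Section 4 compares the argument with the earlier ones.

## 2. A POSTERIORI ERROR ESTIMATES

**2.1. Preliminaries.** Let $V$ and $Y$ be real normed spaces with duals $V^*$ and $Y^*$. Both pairings are written $\langle\cdot,\cdot\rangle$, and the norms of $Y$ and $Y^*$ are $\|\cdot\|$ and $\|\cdot\|_*$. Let $\Lambda:V\to Y$ be bounded and linear, with adjoint $\Lambda^*$.

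The functionals $F$ on $V$ and $G$ on $Y$ take values in $\mathbb R\cup\{+\infty\}$ and are not identically $+\infty$. The conjugate of $G$ is $G^*(\eta^*):=\sup_y\{\langle\eta^*,y\rangle-G(y)\}$, so that

$$G(y)+G^*(\eta^*)\ge\langle\eta^*,y\rangle\qquad\forall y\in Y,\ \eta^*\in Y^*.\tag{2.1}$$

The same definition and inequality apply to $F$. From now on an arbitrary $y^*\in Y^*$ is fixed, and

$$M_F(w):=\tfrac12\big(F(w)+F^*(\Lambda^*y^*)-\langle\Lambda^*y^*,w\rangle\big),$$

$$M_G(y):=\tfrac12\big(G(y)+G^*(-y^*)+\langle y^*,y\rangle\big).$$

By (2.1), both take values in $[0,+\infty]$.

**2.2. Problems with uniformly convex functionals.** We assume the following throughout.

- (i) $F$ is convex.
- (ii) $G$ is finite on $B=\{y\in Y:\|y\|<\delta\}$, and a functional $\Phi_\delta:Y\to[0,\infty)$ satisfies
$$G\Big(\frac{y_1+y_2}2\Big)+\Phi_\delta(y_2-y_1)\le\tfrac12\big(G(y_1)+G(y_2)\big)\qquad\forall y_1,y_2\in B.$$
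- (iii) $u$ minimizes $J$, the value $J(u)$ is finite, and $\Lambda u,\Lambda v\in B$.

The hypotheses of [8, Theorem 2.2] imply (i)–(iii). The two theorems below carry the same numbers as in [8].

**Lemma 2.1.** *If* (i)–(iii) *hold and $F(v)$ and $G^*(-y^*)$ are finite, then*

$$\Phi_\delta(\Lambda e)\le\tfrac12\big(J(v)-J(u)\big)=M_G(\Lambda v)-M_G(\Lambda u)+r,\tag{2.2}$$

*where $r:=\frac12\big(F(v)-F(u)-\langle\Lambda^*y^*,e\rangle\big)$.*

*Proof.* The inequality is the midpoint step of [8]. By (i) and (ii), and then by the minimality of $u$,

$$\Phi_\delta(\Lambda e)\le\tfrac12\big(J(v)+J(u)\big)-J\Big(\frac{u+v}2\Big)\le\tfrac12\big(J(v)-J(u)\big).$$

The equality holds because $M_G(\Lambda v)-M_G(\Lambda u)=\frac12\big(G(\Lambda v)-G(\Lambda u)+\langle\Lambda^*y^*,e\rangle\big)$. □

**Theorem 2.2.** *If* (i)–(iii) *hold, then for every $y^*\in Y^*$*

$$\Phi_\delta(\Lambda e)\le M_F(v)+M_G(\Lambda v).$$

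*Proof.* We may suppose that the right-hand side is finite. Then (2.2) applies, and (2.1) gives $M_G(\Lambda u)\ge0$ and $r=M_F(v)-M_F(u)\le M_F(v)$. □

**2.3. Problems with a linear functional $F$.** We use the Assumption of [8, Section 2.4], omitting its power growth condition on $h$.

**Assumption.** The functional $G^*$ is finite and has a Gâteaux derivative $G^{*\prime}:Y^*\to Y$. There are mutually conjugate convex functions $h,h^*:\mathbb R\to[0,\infty)$ such that

$$\langle\eta_1^*-\eta_2^*,\,G^{*\prime}(\eta_1^*)-G^{*\prime}(\eta_2^*)\rangle\le h^*(\|\eta_1^*-\eta_2^*\|_*)\qquad\forall\eta_1^*,\eta_2^*\in Y^*.\tag{2.3}$$

Since $0\le h^*(0)=-\inf h\le0$, we have $h^*(0)=0$. Hence, for $t\ge0$, negative $s$ may be omitted from $h(t)=\sup_s\{st-h^*(s)\}$. Together with $\|y\|=\sup_{\|\eta^*\|_*=1}\langle\eta^*,y\rangle$, this gives the standard formula

$$H(y):=h(\|y\|)=\sup_{\eta^*\in Y^*}\big\{\langle\eta^*,y\rangle-h^*(\|\eta^*\|_*)\big\}.\tag{2.4}$$

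In particular, $H$ is even and convex.

**Theorem 2.3.** *Let* (i)–(iii) *and the Assumption hold, and let $F(w)=\langle l^*,w\rangle$ with $l^*\in V^*$. Then for every $y^*\in Y^*$*

$$\Phi_\delta(\Lambda e)\le M_G(\Lambda v)+\tfrac12h\big(\|G^{*\prime}(-y^*)-\Lambda v\|\big)+M_R,\tag{2.5}$$

*where*

$$M_R:=\sup_{w\in V}\big\{\langle l^*-\Lambda^*y^*,w\rangle-h(\|\Lambda w\|)\big\}.\tag{2.6}$$

*Proof.* Put $\xi:=G^{*\prime}(-y^*)$. Since $F$ is linear, $r=\langle l^*-\Lambda^*y^*,e/2\rangle$. Take $w=e/2$ in (2.6) and use that $H$ is even and convex:

$$r\le M_R+H\big(\tfrac12\Lambda e\big)\le M_R+\tfrac12H(\Lambda v-\xi)+\tfrac12H(\Lambda u-\xi).\tag{2.7}$$

By (2.2), it remains to show that the last term is at most $M_G(\Lambda u)$. For any $\eta^*\in Y^*$,

$$\begin{aligned}
2M_G(\Lambda u)&\ge\langle\eta^*,\Lambda u\rangle+G^*(-y^*)-G^*(\eta^*-y^*)\\
&\ge\langle\eta^*,\Lambda u-G^{*\prime}(\eta^*-y^*)\rangle\\
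&\ge\langle\eta^*,\Lambda u-\xi\rangle-h^*(\|\eta^*\|_*).
\end{aligned}\tag{2.8}$$

The first line is (2.1) for the pair $\Lambda u$, $\eta^*-y^*$. The second holds because the convex functional $G^*$ lies above its tangent at $\eta^*-y^*$. The third is (2.3) for the pair $\eta^*-y^*$, $-y^*$. By (2.4), the supremum over $\eta^*$ gives $2M_G(\Lambda u)\ge H(\Lambda u-\xi)$. □

Formulas (2.5)–(2.6) are (2.30)–(2.32) of [8], with the negative of an infimum written as a supremum. The computation (2.8) is an instance of the classical principle that smoothness of $G^*$ forces growth of $G$; see [1].

*Remark 2.1.* Linearity of $F$ served only to simplify $r$. For any convex $F$ with $F(v)$ finite, and under the other hypotheses of Theorem 2.3, replace $M_R$ by

$$\sup_{w\in V}\Big\{\tfrac12\big(F(v)-F(v-2w)\big)-\langle\Lambda^*y^*,w\rangle-h(\|\Lambda w\|)\Big\}.$$

The choice $w=e/2$ again gives (2.7), so (2.5) remains true.

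## 3. EXAMPLES

The examples are not needed for the proofs. Let $\Omega\subset\mathbb R^d$ be a bounded domain, $V=W_0^{1,\alpha}(\Omega)$, $Y=L^\alpha(\Omega,\mathbb R^d)$, $\Lambda=\nabla$ and $F=l^*\in V^*$. Put

$$m_D:=\|\nabla v-\xi\|,\qquad m_R:=\sup_{w\ne0}\frac{\langle l^*-\Lambda^*y^*,w\rangle}{\|\nabla w\|}.$$

Then (2.6) gives $M_R\le\sup_{t\ge0}\{m_Rt-h(t)\}\le h^*(m_R)$.

**3.1. Example 1.** Let $\alpha=2$, let $A$ be a symmetric positive definite matrix, and take $\|y\|^2=\int_\Omega Ay\cdot y\,dx$ and $G(y)=\frac12\|y\|^2$. With $E:=\|\nabla e\|$ we have

$$\xi=-A^{-1}y^*,\qquad M_G(y)=\tfrac14\|y-\xi\|^2,\qquad J(v)-J(u)=\tfrac12E^2.$$

The equality in (2.2) and the triangle inequality give

$$E^2=m_D^2-\|\nabla u-\xi\|^2+4r\le m_D^2-(E-m_D)^2+2m_RE.$$

Hence $E\le m_D+m_R$. So the same identity also yields the sharper quadratic estimate [8, (3.23)–(3.24)].

**3.2. Example 2.** Let $\alpha\ge2$ and $\beta=\alpha/(\alpha-1)$, and let $G(y)=\frac1\alpha\|y\|^\alpha$ with the usual norm of $L^\alpha$. We use two classical inequalities for $a,b\in\mathbb R^d$, the first due to Clarkson (see [6]):

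$$\Big|\frac{a+b}2\Big|^\alpha+\Big|\frac{a-b}2\Big|^\alpha\le\frac{|a|^\alpha+|b|^\alpha}2,\qquad
\big(|a|^{\alpha-2}a-|b|^{\alpha-2}b\big)\cdot(a-b)\ge2^{2-\alpha}|a-b|^\alpha.$$

The first gives (ii) on every ball, with $\Phi_\delta(y)=\|y\|^\alpha/(\alpha2^\alpha)$. By the second, the inverse map $a\mapsto|a|^{\beta-2}a$ is Hölder continuous with exponent $\beta-1$ and constant $\kappa=2^{2-\beta}$. This map represents $G^{*\prime}$ pointwise, so (2.3) holds with $h^*(s)=\kappa|s|^\beta$. Theorem 2.3, with $\xi=-|y^*|^{\beta-2}y^*$, gives

$$\frac{\|\nabla e\|^\alpha}{\alpha2^\alpha}\le M_G(\nabla v)+\frac{(\kappa\beta)^{1-\alpha}}{2\alpha}\,m_D^\alpha+\kappa\,m_R^\beta\qquad\forall v\in V,\ y^*\in Y^*.$$

## 4. CONNECTION WITH OTHER PROOFS

**4.1. The general majorant.** The proof of Theorem 2.2 uses each of (i), (ii) and (iii) once, and the definition of each conjugate once. These are also the ingredients of the weak duality proof.

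The convexity of $F$ cannot be dropped from this list. Take $V=Y=\mathbb R$, $\Lambda=\mathrm{id}$, $G(y)=y^2/2$, $\Phi_\delta(y)=y^2/8$ and $\delta=2$. Let $F$ vanish at $\pm1$ and be infinite elsewhere. For $u=-1$, $v=1$ and $y^*=0$, the left side of (1.2) is $1/2$ and the right side is $1/4$.

**4.2. The majorant with a residual term.** Even when (1.2) is obtained by weak duality, the route of [8] to (1.3) has four further stages:

1. apply (1.2) to an equilibrated field $q^*$ and compare $G^*(-q^*)$ with $G^*(-y^*)$;
2. split the resulting cross term by Young's inequality and apply (2.3);
3. express the constraint on $q^*$ by a Lagrangian and prove its coercivity in the dual variable from the growth of $h$;
4. exchange infimum and supremum by a minimax theorem, and evaluate the inner supremum by (2.4).

Here these stages are replaced by the two displays (2.7) and (2.8). No equilibrated field is constructed or shown to exist, and no infimum is exchanged with a supremum. The only fact used from functional analysis is the dual formula for the norm in (2.4), which stage 4 needs as well.

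**4.3. Concluding remarks.** Once a minimizer is given, the proofs do not use reflexivity, completeness, lower semicontinuity, coercivity, a lower bound for $\Lambda$, or power growth of $h$. Conditions of this kind keep their role in the separate questions of whether $u$ exists and whether the majorants are finite and tend to zero. For those we refer to [8].
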